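# Independent Mechanisms and a Continuous Parent Orient an Edge: An Exact Criterion for Mixed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The principle of independent causal mechanisms says that the conditional distributions of a causal model are chosen independently of one another. We determine exactly when this principle separates two causal graphs from a single distribution, with no restriction on functional form. Variables may be discrete or continuous, and the mechanisms are drawn from arbitrary priors subject to a nondegeneracy condition. Two Markov equivalent graphs induce mutually singular laws for all such priors if and only if they disagree on an edge whose head has the same continuous parent in both graphs. Consequently, a graph is identifiable in this sense if and only if the endpoints of each covered edge share a continuous parent. One continuous covariate that is known to affect every variable orients all remaining edges, with no exclusion restriction. The priors need not be Gaussian, stationary or smooth, and need have no moments.**

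***Index Terms*—causal discovery, mixed data, independent mechanisms, identifiability, Bayesian model selection**

## I. Introduction

Conditional independences determine a causal DAG only up to Markov equivalence [1]. The usual way to go further is to restrict the form of the mechanisms, for example to additive noise [2]. For mixed data, Wei and Feng [3] use additive Gaussian noise for continuous variables and a nonparametric probit model for binary ones. Later work treats other additive or parametric families [4], [5]. A nonparametric probit model is too flexible to orient an edge between two binary variables. Wei and Feng observe that a continuous variable can help if it is a parent of exactly one endpoint. When it is a parent of both, as in Case B of their experiments, both directions fit and the edge stays undirected.

A second approach assumes that the mechanisms are unrelated to one another [6]. It has been analyzed for deterministic relations [7], and it underlies an orientation rule of Huang et al. [8] for mechanisms that change with time or domain. Guo et al. [9] prove identifiability when the mechanisms are redrawn independently in many environments. With a single draw the principle can fail completely: Dirichlet and normal–Wishart priors make the mechanisms independent in every order [10], [11]. The closest work is by Dhir et al. [12], [13]. They show that Bayesian model selection beats chance, provided the prior does not also factorize in the wrong direction, and they estimate the remaining error by simulation. To our knowledge, no earlier result says when independence alone forces this error to vanish.

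In this paper we answer that question for every pair of DAGs on mixed variables. The deciding feature is a continuous parent of *both* endpoints, the configuration left open in [3]. Theorem 1 shows that such a parent rules out independence in both directions, even on an event of positive probability. Theorem 2 turns this into a necessary and sufficient graphical criterion. We then obtain consistent model selection for every countable family of nondegenerate priors, and show that no single rule serves all priors at once.

## II. Mixed Causal Modeling with Independent Mechanisms

### A. Model definition

Each of $X_1,\dots,X_D$ is either *discrete*, with values in $\mathcal X_i=\{0,\dots,m_i\}$ and $m_i\ge1$, or *continuous*, with values in $\mathcal X_i=[0,1]$. Integrals use counting or Lebesgue measure. All densities are continuous and strictly positive, and function spaces carry the uniform topology. The parents of $i$ in DAGs $\mathcal G$ and $\mathcal G'$ are $\mathrm{PA}_i$ and $\mathrm{PA}'_i$.

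*Definition 1:* **($\mathcal G$-prior)** *A $\mathcal G$-prior is the law of a random density $p(x)=\prod_i p(x_i\mid x_{\mathrm{PA}_i})$ whose $D$ factors, the mechanisms, are independent random functions.*

A *link* is a real-analytic bijection $\ell:\mathbb R\to\mathbb R$ with $\ell'>0$ and $\ell(0)=0$. Given a link, every mechanism can be written uniquely as

$$p(x_i\mid x_{\mathrm{PA}_i})\propto \exp \ell\big(f_i(x_i,x_{\mathrm{PA}_i})\big). \tag{1}$$

Here the *index* $f_i$ lies in the Banach space $E_i$ of continuous functions that vanish at $x_i=0$. For binary $X_i$, the link $\ell=\log(\Phi/(1-\Phi))$ gives the probit form of [3].

*Definition 2:* **(Diffuse prior)** *A random index $f_i$ is diffuse if there is a dense linear subspace $\mathcal D_i\subset E_i$, closed under multiplication by each continuous parent coordinate, such that*

$$\lim_{t\to0}\|\mathrm{law}(f_i+th)-\mathrm{law}(f_i)\|_{\rm TV}=0\quad\text{for all }h\in\mathcal D_i. \tag{2}$$

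*A $\mathcal G$-prior is diffuse if every mechanism has a diffuse index for some link.*

Condition (2) is the standard continuity of a measure along a direction [14]. It holds for uniformly convergent series in a polynomial basis whose coefficients are independent and have densities. It holds for Gaussian processes with RBF or Matérn kernels, along functions with smooth, compactly supported Fourier transforms. It survives the addition of any independent random function. Thus every $\mathcal G$-prior becomes diffuse after an arbitrarily small perturbation.

*Lemma 1: Let a random element $f$ of a separable Banach space satisfy (2) along a dense subspace. If $\varphi$ is real-analytic and not identically zero, then $\varphi(f)\neq0$ almost surely.*

*Proof:* For $h$ in the subspace, let $N_h$ be the set of zeros $x$ of $\varphi$ for which $t\mapsto\varphi(x+th)$ is not identically zero. Each line parallel to $h$ meets $N_h$ in a countable set. So $P(f+Th\in N_h)=0$ when $T$ is independent and uniform on $[0,\varepsilon]$. Letting $\varepsilon\to0$ gives $P(f\in N_h)=0$. The sets $N_h$, for a countable dense set of $h$, cover all zeros. ■

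### B. Identifiability

Nature draws one density $p$, and an infinite sample reveals it. Two priors can be told apart from $p$ with probability one exactly when they are mutually singular. This is the meaning of identifiability in this paper.

**Two variables and a continuous covariate.** Let $X$ and $Y$ each be discrete or continuous. Let $\mathcal P$ be the set of their joint densities, identified through the logarithm with the Banach space $F=C(\mathcal X\times\mathcal Y)/\mathbb R$. The conditional density given $Z=z\in[0,1]$ is a continuous path $q=(q_z)$ in $\mathcal P$, with two factorizations:

$$q_z(x,y)=a_z(x)\,b_z(y\mid x)=c_z(y)\,d_z(x\mid y). \tag{3}$$

*Theorem 1: Let $\mu$ and $\nu$ be laws on $C([0,1],\mathcal P)$. Suppose the paths $a,b$ are independent under $\mu$, and the paths $c,d$ are independent under $\nu$. Suppose also that under $\mu$:*

*(H1) $\varphi(q_0)\ne0$ almost surely, for each real-analytic $\varphi\not\equiv0$ on $\mathcal P$;*

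*(H2) the mechanism $b$ has a diffuse index $f(y,x,z)$.*

*Then $\mu$ and $\nu$ are mutually singular.*

The full proof is in the Appendix. The idea is to reveal the path at more and more values of $z$. If $\mu$ and $\nu$ overlap, the remaining uncertainty about $q_0$ is nearly a product in both factorizations. As in the Darmois–Skitovich theorem [15], this is very restrictive: the entropy cost of a small shift must be a multiple of the Fisher metric. But the Fisher metric on $b$ depends on $a$, which contradicts independence.

**General graphs.** Markov equivalent DAGs have the same skeleton and v-structures, and the same densities factorize along them. They are connected by reversals of *covered* edges, meaning edges $i\to j$ with $\mathrm{PA}_j=\mathrm{PA}_i\cup\{i\}$, and each such reversal preserves equivalence [16].

*Definition 3:* **(Anchored reversal)** *An anchored reversal between $\mathcal G$ and $\mathcal G'$ is a triple $(i,j,k)$ such that $i\to j$ in $\mathcal G$, $j\to i$ in $\mathcal G'$, $X_k$ is continuous, and $k\in\mathrm{PA}_j\cap\mathrm{PA}'_i$.*

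*Theorem 2: Let $\mathcal G$ and $\mathcal G'$ be distinct DAGs.*

*(a) If they are not Markov equivalent, every diffuse $\mathcal G$-prior is singular to every diffuse $\mathcal G'$-prior.*

*(b) If they are Markov equivalent and have an anchored reversal, every diffuse $\mathcal G$-prior is singular to every $\mathcal G'$-prior, diffuse or not.*

*(c) If they are Markov equivalent and have no anchored reversal, some diffuse $\mathcal G$-prior and some diffuse $\mathcal G'$-prior are mutually absolutely continuous.*

We call the graphs *separated* in cases (a) and (b). Part (a) is a version of the known typicality of faithfulness [17], [18]. Parts (b) and (c) are the new content.

*Proof of (a):* By symmetry, assume that $S$ d-separates $i$ and $j$ in $\mathcal G'$ but not in $\mathcal G$. With subscripts denoting marginals, put

$$\varphi=\int(p_{ijS}\,p_S-p_{iS}\,p_{jS})^2 .$$

This vanishes under every $\mathcal G'$-prior and is analytic in the indices of $\mathcal G$. Independent diffuse indices jointly satisfy (2) along $\bigoplus_i\mathcal D_i$. By Lemma 1 it suffices to show $\varphi\not\equiv0$.

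Some positive binary network on $\mathcal G$ violates the independence [17]. Split each $\mathcal X_l$ into two intervals, choose the intervals by this network, and choose values uniformly within them. Then $\varphi>0$. These mechanisms are bounded almost-everywhere limits of continuous positive ones, so $\varphi>0$ for some continuous model. ■

*Proof of (b):* Fix topological orders of both graphs. In the manner of [2, Prop. 29], choose an anchored reversal that maximizes the position of $j$ in $\mathcal G$ plus the position of $i$ in $\mathcal G'$. We claim that

$$\mathrm{PA}_j\setminus\{i\}=\mathrm{PA}'_i\setminus\{j\}=:W .$$

Suppose $l\in\mathrm{PA}'_i\setminus\{j\}$ and $l\notin\mathrm{PA}_j$. The collider $l\to i\leftarrow j$ of $\mathcal G'$ is absent from $\mathcal G$, so $l$ and $j$ are adjacent. Hence $j\to l$ in $\mathcal G$, and acyclicity gives $i\to l$. Now the collider $k\to i\leftarrow l$ of $\mathcal G'$ is absent from $\mathcal G$, so $k$ and $l$ are adjacent. The path $k\to j\to l$ forces $k\to l$ in $\mathcal G$. Thus $(i,l,k)$ is an anchored reversal, contradicting maximality. The other inclusion is symmetric.

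Let $q_z$ be the density of $(X_i,X_j)$ given $X_k=z$ and $X_{W\setminus\{k\}}=0$. Under a $\mathcal G$-prior, $b$ is a restriction of mechanism $j$, while $a$ depends only on the mechanisms of proper ancestors of $j$. So $a$ and $b$ are independent. Likewise, $c$ and $d$ are independent under a $\mathcal G'$-prior.

Restriction preserves diffuseness, which gives (H2). The map from the indices of $\mathcal G$ to $q_0$ is analytic. It is onto $\mathcal P$, as one sees by making all variables other than $X_i,X_j$ independent of the pair. Lemma 1 gives (H1), and Theorem 1 applies. ■

*Proof of (c):* We construct Gaussian priors with the identity link, in which later mechanisms are smoother than earlier ones.

*Ranks.* For continuous $X_k$, write $i\prec_k j$ if $\{i,k\}\subset\mathrm{PA}_j$ or $\{i,k\}\subset\mathrm{PA}'_j$, allowing $i=k$. This relation is acyclic. To see this, note that a vertex $i$ on a cycle is a child of $k$ in one of the graphs, say $\mathcal G$. If $i\prec_kj$, then $i\to j$ in $\mathcal G$, since otherwise $(j,i,k)$ is an anchored reversal. As $k$ and $j$ are adjacent, also $k\to j$ in $\mathcal G$. Repeating the argument gives a directed cycle in $\mathcal G$, which is impossible. So we can choose positive integers with $\rho_k(i)<\rho_k(j)$ whenever $i\prec_kj$.

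*Coordinates.* Every function $g$ is uniquely a sum of terms

$$[g]_S(x_S)=\sum_{T\subset S}(-1)^{|S\setminus T|}g(x_T,0),$$

each of which vanishes when one of its arguments is $0$. Thus $f_j=\sum\alpha_S$, summed over the sets with $j\in S\subset\{j\}\cup\mathrm{PA}_j$. Call $j$ the *head* of such a set, and let $\mathcal S$ be the family of all these sets (compare the characteristic imset [19]). A covered reversal leaves $\mathcal S$ unchanged, so both graphs have the same $\mathcal S$. With $Z_j=\log\int e^{f_j}dx_j$,

$$[\log p]_S=\alpha_S-\sum_{j:\,S\subset\mathrm{PA}_j}[Z_j]_S,\qquad S\in\mathcal S. \tag{4}$$

The sum involves only terms whose heads come later than the head of $S$. Hence (4) is triangular, and its left-hand sides are coordinates on the common model.

*Priors.* For continuous $k\in S$, let $m_{k,S}=\max_{i\in S}\rho_k(i)$. Take a Brownian sheet in the continuous coordinates of $S$, started at $-1$ in each coordinate, and integrate it $m_{k,S}$ times in coordinate $k$. Use an independent copy for each discrete configuration, and standard normal variables if $S$ is entirely discrete. Let $\gamma_S$ be the law of the component $[\,\cdot\,]_S$ of this process.

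Its paths have continuous mixed derivatives up to order $m_{k,S}$ in each $x_k$. Its Cameron–Martin space contains every component with continuous mixed derivatives up to orders $m_{k,S}+1$. Indeed, such a function extends, with the same smoothness, to one that vanishes when any coordinate is near $-1$.

Draw $\alpha_S\sim\gamma_S$ independently. This gives a $\mathcal G$-prior that is diffuse along polynomials. The function $Z_j$ has continuous mixed derivatives up to order $\rho_k(j)$ in each continuous parent $x_k$. If $k\in S\subset\mathrm{PA}_j$, then $\rho_k(j)\ge m_{k,S}+1$. So every shift in (4) lies in the Cameron–Martin space of $\gamma_S$. Conditioning successively in reverse topological order shows that the law of $([\log p]_S)_{S\in\mathcal S}$ is equivalent to $\bigotimes_S\gamma_S$. The same argument applies to $\mathcal G'$ with the same $\gamma_S$. ■

*Corollary 1: A DAG is separated from every other DAG if and only if the endpoints of each of its covered edges have a continuous common parent.*

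*Proof:* Reversing a covered edge with no such parent gives case (c). Conversely, let $\mathcal G'\neq\mathcal G$ be Markov equivalent to $\mathcal G$. Some reversed edge lies in a chain component $\tau$ of the essential graph. All vertices of $\tau$ have the same parents outside $\tau$, in both DAGs, and $\mathcal G$ has no v-structure inside $\tau$ [20]. So $\tau$ has a unique source in $\mathcal G$, and its first two vertices form a covered edge. Their continuous common parent lies outside $\tau$ and anchors the reversed edge. ■

## III. Causal Inference

### A. Consistent structure selection

*Corollary 2: Let $(\mathcal G_m,\mu_m)$ be a countable list of DAGs with diffuse priors and positive prior weights. Draw $p$ from a law absolutely continuous with respect to some $\mu_m$, and sample independently from $p$. Almost surely, the posterior probability of the graphs separated from $\mathcal G_m$ tends to zero.*

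*Proof:* We use Doob's argument [21]. The infinite sample determines $p$. By martingale convergence, the posterior probability tends to $d\mu_{\rm sep}/d\mu_{\rm all}(p)$, where $\mu_{\rm sep}$ is the weighted sum over the separated entries and $\mu_{\rm all}$ is the weighted sum over all entries. Theorem 2 makes this zero $\mu_m$-almost surely. ■

A graph may appear many times, so the list can include every diffuse prior with a finite description in a fixed language.

### B. Dependence in the wrong direction

*Corollary 3: In case (b) of Theorem 2, draw $p$ from a diffuse $\mathcal G$-prior. The joint law of the conditionals $p(x_i\mid x_{\mathrm{PA}'_i})$ is singular to the product of their marginal laws. In particular, their multi-information is infinite.*

*Proof:* The product of the marginal laws is a $\mathcal G'$-prior. ■

So the asymmetry postulated in [6] holds here in a strong Shannon form: the true mechanisms share no information, and the false ones share infinitely much.

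### C. No rule serves all priors

*Proposition 1: Let $Z$ be a continuous parent of binary $X$ and $Y$, with $X\to Y$ in $\mathcal G$ and $Y\to X$ in $\mathcal G'$. No Borel set has probability one under all diffuse $\mathcal G$-priors and probability zero under all diffuse $\mathcal G'$-priors.*

*Proof:* Give the density of $Z$ a fixed diffuse law, independent of everything else. Let $\theta_z\in\mathbb R^3$ be the log-odds of $a_z$ and $b_z$. Those of $c_z$ and $d_z$ are $\psi(\theta_z)$ for a smooth diffeomorphism $\psi$. Let $R$ be the law of $\theta$ in the system

$$d\theta=\dot\theta\,dz,\qquad d\dot\theta=\Sigma\,dW,\qquad d\Sigma=\Sigma\circ dB .$$

Here $W$ and $B$ are independent vector and matrix Brownian motions. The independent initial state has a positive density on $\mathbb R^3\times\mathbb R^3\times GL_3$.

Let $g(z,\cdot)$ be a smooth family of diffeomorphisms. The process $(g,\ g_z+g_\theta\dot\theta,\ g_\theta\Sigma)$ solves the same system with continuous adapted drifts added to $W$ and $B$, and its initial state has a positive density. Brownian motion plus an adapted drift of almost surely finite energy has a law absolutely continuous with respect to Wiener measure [22, Ch. 7]. So $g_*R\ll R$, and applying this to $g^{-1}$ gives equivalence.

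Let $h$ consist of three independent RBF Gaussian processes. For each fixed $\theta$, the path $\theta+h$ defines a diffuse $\mathcal G$-prior, and $\psi^{-1}(\psi(\theta)+h)$ defines a diffuse $\mathcal G'$-prior. Averaged over $\theta\sim R$, both path laws are equivalent to $R$. No set can therefore separate the two families. ■

## IV. Examples

**Case B of [3].** Let $Z\to X\to Y$ and $Z\to Y$, with binary $X,Y$ and independent diffuse probit indices. Theorem 1 separates $X\to Y$ from $Y\to X$. It uses the conditional law only on one interval of $Z$, however short, so $Z$ may be Gaussian.

**One covariate.** Suppose a continuous variable, such as age, is known to be a parent of all the others. Then any two candidate DAGs are separated, whatever the types of the other variables.

**Continuous variables.** For a complete DAG on continuous variables, the order is identified except for an exchange of its first two entries. To see this, take the last position at which two orders differ. If it is at least the third, the two vertices in that position form an anchored reversal.

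**No equivalence classes.** Let $X_1$ be continuous and $X_2,X_3$ discrete. Among the complete DAGs with orders $123,213,231,321,312,132$, no two consecutive ones are separated, but the first and last are. Non-separation is therefore not transitive.

**Why diffuseness is needed.** Draw a finite table from a Dirichlet law and keep it constant in $z$. Then both factorizations in (3) have independent factors.

## V. Conclusion

Independence of mechanisms separates two Markov equivalent DAGs, for all diffuse priors, exactly when they have an anchored reversal. This source of orientation needs no functional form and no exclusion restriction. The results concern positive continuous densities on compact domains, and they give neither convergence rates nor an efficient search procedure. Both remain to be studied for specific priors.

## Appendix

*Proof of Theorem 1:* Suppose that $\mu$ and $\nu$ are not singular. Then some probability law $Q$ is absolutely continuous with respect to both.

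### Step 1: The two predictions merge

Enumerate the rationals in $(0,1]$ as $z_1,z_2,\dots$. Let $P_n$ and $P'_n$ be the conditional laws of $q_0$ given $q_{z_1},\dots,q_{z_n}$, under $\mu$ and $\nu$ respectively.

In logarithmic coordinates, $q_0\mapsto(a_0,b_0)$ is an analytic diffeomorphism from $F$ onto
$$C(\mathcal X)/\mathbb R\ \times\ C(\mathcal X\times\mathcal Y)/C(\mathcal X).$$
In these coordinates we may take $P_n=A_n\otimes B_n$, where $A_n$ depends only on the path $a$ and $B_n$ only on the path $b$. Similarly, $P'_n=C_n\otimes D_n$ in the coordinates $(c_0,d_0)$.

There is a Borel set $\Omega_1$ of paths, with $Q(\Omega_1)=1$, on which the following hold.

(G1) $P_n$ converges weakly to the point mass at $q_0$, and $\|P_n-P'_n\|_{\rm TV}\to0$.

(G2) View $B_n$ as a law of the index $f(\cdot,\cdot,0)$. For all $n$ and all $h$ in a fixed countable dense set, the total variation distance between $B_n$ and its shift by $th$ has infimum $0$ over $t>0$.

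The first part of (G1) is martingale convergence, since the values $q_{z_m}$ determine $q_0$. The second part is the Blackwell–Dubins theorem [23]: if $Q\ll\mu$ are laws of a sequence, their conditional laws given the first $n$ terms merge in total variation, $Q$-almost surely. Apply it to both $\mu$ and $\nu$.

For (G2), take $h$ in a countable dense subset of $\mathcal D$. The function $h\prod_{m\le n}(1-z/z_m)$ lies in $\mathcal D$, vanishes at $z_1,\dots,z_n$, and equals $h$ at $z=0$. By (2), the expected distance between $B_n$ and its shift by $th(\cdot,\cdot,0)$ tends to zero with $t$. This gives (G2).

Write $Q_a,Q_b,Q_c,Q_d$ for the marginal laws of the four paths. A law absolutely continuous with respect to a product is absolutely continuous with respect to the product of its own marginals. So $Q\ll Q_a\otimes Q_b$ and $Q\ll Q_c\otimes Q_d$. Together with (H1), this gives a Borel set $\Omega_0\subset\Omega_1$ of full $Q$-measure on which $q_0$ is not a product density and

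$$Q_b\{b':(a,b')\in\Omega_1\}>0,\qquad Q_d\{d':(c,d')\in\Omega_1\}>0 .$$

Hypothesis (H1) also gives the following uniqueness property.

(U) An analytic function of $b_0$ that vanishes with positive $Q_b$-probability vanishes identically. The same holds for $d_0$ and $Q_d$.

### Step 2: The cost of a small displacement

From now on, limits in $n$ are taken along a fixed free ultrafilter, and "almost all $n$" refers to a member of it. Thus every sequence in a compact set has a limit. Fix any sequence of scales $r_n>0$.

Let $\Lambda=(\Lambda_n)$ be laws on a separable Banach space that converge weakly to a point mass at $x$. For a pair of random vectors, put

$$\kappa_n(U,U')=\mathrm{KL}(\mathrm{law}\,U\,\|\,\Lambda_n)+\mathrm{KL}(\mathrm{law}\,U'\,\|\,\Lambda_n).$$

A *displacement* is a uniformly bounded sequence $\xi=(\xi_n)$ of random vectors. A *realization* of $\xi$ is a sequence of pairs $(U_n,U'_n)$, coupled with copies of $\xi_n$, such that

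$$(U'_n-U_n)/r_n-\xi_n\to0\quad\text{in probability}.$$

Let $J_\Lambda(\xi)\in[0,\infty]$ be the infimum of $\lim\kappa_n(U_n,U'_n)$ over all realizations.

We use two standard entropy bounds. First, for any law $\pi$ and Borel set $O$,

$$\pi(O)\log\frac1{\Lambda_n(O)}\le \mathrm{KL}(\pi\|\Lambda_n)+\log2 . \tag{5}$$

Second, conditioning a pair on an event of probability $1-\varepsilon$ gives a pair of cost at most

$$\big(\kappa_n+2h_2(\varepsilon)\big)/(1-\varepsilon), \tag{6}$$

where $h_2$ is the binary entropy in nats.

*Lemma 2:*

*(i) $J_\Lambda(0)=0$, $J_\Lambda(-\xi)=J_\Lambda(\xi)$, and $J_\Lambda$ is convex under mixtures of laws.*

*(ii) If $\|\Lambda_n-\Lambda'_n\|_{\rm TV}\to0$, then $J_\Lambda=J_{\Lambda'}$.*

*(iii) If $\Psi$ is a $C^1$ diffeomorphism, then $J_{\Psi_*\Lambda}(\Psi'(x)\xi)=J_\Lambda(\xi)$.*

*(iv) $J_{\Lambda\otimes\Lambda'}(\xi,\xi')\ge J_\Lambda(\xi)+J_{\Lambda'}(\xi')$, with equality if $\xi_n$ and $\xi'_n$ are independent.*

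*Proof:* For (i), take $U_n=U'_n\sim\Lambda_n$, exchange the two members of a pair, and use convexity of KL.

For (ii), there are $\varepsilon_n\to0$ and sets $O_n$ such that $\Lambda_n(O_n)\to1$ and $\Lambda_n\le(1+\varepsilon_n)\Lambda'_n$ on $O_n$. By (5), a realization of finite cost has $U_n,U'_n\in O_n$ with probability tending to one. Condition on this event. The law of $\xi_n$ changes by $o(1)$ in total variation, so we still have a realization. By (6), its limiting cost under $\Lambda'$ is at most the original cost. The reverse inequality is symmetric.

For (iii), finite cost and (5) give $U_n,U'_n\to x$ in probability. Hence
$$\Psi(U'_n)-\Psi(U_n)=\Psi'(x)(U'_n-U_n)+o_P(r_n).$$
The map $\Psi$ preserves KL, and the same argument applies to $\Psi^{-1}$.

For (iv), the divergence from a product law is at least the sum of the marginal divergences. For equality, combine two realizations independently. ■

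Now fix a path in $\Omega_1$ and let $J=J_{(P_n)}$. Let $H$ be the space of mean-zero functions in $L^2(q_0)$, with norm $|\cdot|$. Represent $F$ by the continuous members of $H$, with the supremum norm $\|\cdot\|$. Let $\Pi_1=E_{q_0}[\,\cdot\mid X]$ and $\Pi_2=E_{q_0}[\,\cdot\mid Y]$, with ranges $H_1$ and $H_2$, and write $\Pi^\perp=1-\Pi$. Both projections are also bounded on $F$.

Put $M=\Pi_1\Pi_2|_{H_1}$. Since $q_0$ is continuous and positive, $\Pi_1\Pi_2$ is compact, $\Pi_2$ maps $H_1$ boundedly into $F$, and $\Pi_1$ maps $H_2$ boundedly into $F$. The operator $M$ is positive semidefinite. Its norm is less than $1$, because $q_0\ge\varepsilon a_0c_0$ for some $\varepsilon>0$.

The derivative of $q_0\mapsto(a_0,b_0)$ is $v\mapsto(\Pi_1v,\Pi_1^\perp v)$, and the backward coordinates give $\Pi_2$ in the same way. By Lemma 2 and (G1), for both $\Pi=\Pi_1$ and $\Pi=\Pi_2$,

$$J(\xi)\ge J(\Pi\xi)+J(\Pi^\perp\xi),\qquad J(\Pi\xi+\Pi^\perp\xi')=J(\Pi\xi)+J(\Pi^\perp\xi'), \tag{7}$$

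where $\xi'$ is independent of $\xi$. For $v\in H$, define

$$I(v)=\sup_{\eta>0}\ \inf\{J(\xi):\ \lim|E\xi_n-v|<\eta\}.$$

This function is lower semicontinuous, convex and even, and $I(0)=0$. The two parts of (7) give

$$I(v)=I(\Pi v)+I(\Pi^\perp v),\qquad\Pi\in\{\Pi_1,\Pi_2\}. \tag{8}$$

By (7), when $v$ lies in $H_1$, $H_2$ or $H_1^\perp$, the infimum can be restricted to displacements with values in that subspace. There $J$ is the cost for $(A_n)$, $(C_n)$ or $(B_n)$, respectively. We obtain the following locality property.

(L) The restriction of $I$ to $H_1$ depends only on the path $a$, and its restriction to $H_2$ only on $c$. For $v\in H_1^\perp$, the value $I(v)$ depends only on $b$ and on the class of $v$ modulo functions of $x$.

The last assertion uses the fact that different densities $a_0$ give equivalent norms on $L^2(\mathcal X\times\mathcal Y)/L^2(\mathcal X)$.

### Step 3: The cost is a multiple of the Fisher metric

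*Lemma 3: For any scales and any path in $\Omega_0$, there is $\lambda(a)\in[0,\infty]$, depending only on $a$ and the scales, such that $I(v)=\lambda(a)|v|^2$ for all nonzero $v$ in $H_1$ or in $\Pi_1^\perp H_2$.*

*Proof:* Let
$$S(v)=\arg\min_w\{I(w)+|w-v|^2\}.$$
This proximal map is well defined and $1$-Lipschitz [24], and $S(0)=0$. Both terms split along $\Pi$, by (8). Therefore

$$S(\Pi v+\Pi^\perp v')=\Pi S(v)+\Pi^\perp S(v'). \tag{9}$$

In particular $S$ preserves $H_1$, and by (L) its restriction to $H_1$ depends only on $a$.

For $u,u'\in H_1$ we have $Mu+(1-M)u'=\Pi_1(\Pi_2u+\Pi_2^\perp u')$. Two uses of (9) give

$$S(Mu+(1-M)u')=MS(u)+(1-M)S(u').$$

Set $u'=0$ and $u=0$ in turn, and recall that $1-M$ is invertible. It follows that

$$S(Mu)=MS(u),\qquad S(Mu+w)=S(Mu)+S(w)\quad(u,w\in H_1). \tag{10}$$

With the same $S$, these identities hold for the operator $M_{b'}$ of every path $(a,b')\in\Omega_1$.

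For fixed $u,h\in H_1$, the quantity

$$\langle h,M_{b'}u\rangle=\int\frac{(\int h\,a_0b'_0\,dx)(\int u\,a_0b'_0\,dx)}{\int a_0b'_0\,dx}\,dy$$

is analytic in $b'_0$. Now let $e\in H_1$ be continuous and nonzero. Let $\bar c$ be a density on $\mathcal Y$, and let $g\ne0$ be continuous with $\bar c$-mean zero. For small $\varepsilon>0$, the kernel $\bar c(y)(1+\varepsilon e(x)g(y))$ yields a positive multiple of the operator $u\mapsto\langle u,e\rangle e$.

If $h$ is orthogonal to the ranges of all $M_{b'}$ with $(a,b')\in\Omega_1$, then (U) makes $h$ orthogonal to every such $e$. So these ranges span a dense subspace of $H_1$. The set
$$\{u\in H_1:\ S(u+w)=S(u)+S(w)\text{ for all }w\in H_1\}$$
is closed, is closed under addition, and contains these ranges by (10). Hence $S$ is additive on $H_1$, and by continuity it is linear there.

Apply (U) to $\langle h,(SM_{b'}-M_{b'}S)u\rangle$. It shows that $S$ commutes with each of the rank-one operators above. Every continuous nonzero $e\in H_1$ is then an eigenvector, so $S=s\cdot\mathrm{id}$ on $H_1$. Since $|S(v)|\le|v|$ and $|S(v)-v|\le|v|$, we have $s\in[0,1]$.

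The same argument in the backward coordinates gives $S=s'\cdot\mathrm{id}$ on $H_2$. As $q_0$ is not a product, $\Pi_2u\neq0$ for some $u\in H_1$, and (9) gives $s'=s$. By (9) again, $S=s\cdot\mathrm{id}$ on $\Pi_1^\perp H_2$.

Finally, a proper lower semicontinuous convex function is determined up to a constant by its proximal map [24]. Applying this on each line in $H_1$ or $\Pi_1^\perp H_2$ proves the lemma, with $\lambda(a)=1/s-1$. ■

### Step 4: A scale at which the cost is nontrivial

*Lemma 4: For every path in $\Omega_0$, the scales can be chosen so that $0<\lambda(a)<\infty$.*

*Proof:* Choose a unit eigenvector $u$ of $M$ with eigenvalue $\tau\in(0,1)$. It is continuous. Put $w=\Pi_1^\perp\Pi_2u$, so that $\Pi_1\Pi_2w=(\tau-\tau^2)u$, and fix $0<\eta<\tau-\tau^2$. Let $R_n$ be the set of $r>0$ for which some pair satisfies

$$\kappa_n(U,U')\le1\quad\text{and}\quad\|(U'-U)/r-w\|\le\eta\ \text{ almost surely},$$

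where $\kappa_n$ is taken relative to $P_n$.

*$R_n$ is bounded.* Such a pair has $\|U'-U\|\ge r(\|w\|-\eta)$, and $\|w\|>\eta$. So one member has norm at least $r(\|w\|-\eta)/2$ with probability at least $1/2$. For large $r$ this contradicts (5).

*$R_n$ is nonempty for large $n$.* Let $\Psi$ be the diffeomorphism $(a_0,f(\cdot,\cdot,0))\mapsto q_0$. Its derivative maps the vectors $(0,h)$ onto $F\cap H_1^\perp$, which contains $w$. Choose $h$ from (G2), and a ball $O$ around $\Psi^{-1}(q_0)$, such that $\|\Psi'(x)(0,h)-w\|<\eta$ for all $x\in O$. For large $n$, the law $\Psi^{-1}_*P_n$ gives $O$ probability above $0.99$.

By (G2) and maximal coupling, for some $t>0$ there are two vectors with this law that, with probability above $0.97$, both lie in $O$ and differ by $t(0,h)$. Condition on this event and apply $\Psi$. The cost is at most $2\log(1/0.97)<1$, so $t\in R_n$.

Choose $r_n\in R_n$ with $2r_n>\sup R_n$. For the finitely many remaining $n$, put $r_n=1$.

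*$\lambda(a)$ is finite.* The pairs that define $r_n$ give a displacement $\xi$ with $J(\xi)\le1$ and $\|\xi_n-w\|\le\eta$. By (7), $J(\Pi_1\Pi_2\xi)\le1$. By compactness, $v=\lim\Pi_1\Pi_2E\xi_n$ exists in $H_1$. It satisfies $|v|\ge\tau-\tau^2-\eta>0$ and $I(v)\le1$.

*$\lambda(a)$ is positive.* Suppose $\lambda(a)=0$. For any $\varepsilon>0$ there is then an $H_1$-valued displacement $\xi^{(0)}$ with
$$J(\xi^{(0)})<1/2,\qquad\lim|E\xi^{(0)}_n-2u/\tau|<\varepsilon .$$
We remove its randomness by averaging. With $\tilde\xi^{(m)}$ an independent copy of $\xi^{(m)}$, set

$$\xi^{(m+1)}=\Pi_1\big(\Pi_2\xi^{(m)}+\Pi_2^\perp\tilde\xi^{(m)}\big)=M\xi^{(m)}+(1-M)\tilde\xi^{(m)} .$$

This preserves the mean and, by (7), does not increase $J$. For the centered vectors $\zeta^{(m)}_n$, independence gives

$$E|M\zeta^{(m)}_n|^2=E\big\langle\zeta_n^{(0)},\,M^2(M^2+(1-M)^2)^m\zeta^{(0)}_n\big\rangle .$$

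The functions $t^2(t^2+(1-t)^2)^m$ tend to zero uniformly on the spectrum of $M$, a compact subset of $[0,1)$. So the right-hand side tends to zero as $m\to\infty$, uniformly in $n$.

Put $\xi^*=\Pi_1^\perp\Pi_2M\xi^{(m)}$, so that $J(\xi^*)<1/2$. The operator $\Pi_1^\perp\Pi_2$ is bounded from $H_1$ to $F$, and it maps $M(2u/\tau)$ to $2w$. Taking $\varepsilon$ small and then $m$ large, we get $P(\|\xi^*_n-2w\|>\eta)<0.005$ for almost all $n$.

Take a realization of $\xi^*$ with cost below $1/2$. For almost all $n$, it satisfies $\|(U'_n-U_n)/r_n-2w\|\le2\eta$ with probability above $0.99$. Condition on this event. By (6), the cost is then at most $(0.5+2h_2(0.01))/0.99<1$. Thus $2r_n\in R_n$, contradicting the choice of $r_n$. ■

### Step 5: The contradiction

For paths $a,a'$, let
$$T(a,a')=\{b:\ (a,b)\in\Omega_0\text{ and }(a',b)\in\Omega_0\}.$$
Since $Q\ll Q_a\otimes Q_b$, Fubini's theorem gives

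$$\iint Q_b(T(a,a'))\,dQ_a(a)\,dQ_a(a')=\int Q_a\{a:(a,b)\in\Omega_0\}^2\,dQ_b(b)>0 .$$

By (H1), the law of $a_0$ has no atoms. So we can fix $a,a'$ with $a_0\neq a'_0$ and $Q_b(T(a,a'))>0$. By Lemma 4, choose scales with $0<\lambda(a)<\infty$.

Let $\sigma_b^2(x)>0$ be the variance of $Y$ under $b_0(\cdot\mid x)$. The vector $Y-E[Y\mid X]$ lies in $\Pi_1^\perp H_2$. For $b\in T(a,a')$, property (L) shows that $I$ takes the same value on this vector at $(a,b)$ and at $(a',b)$. By Lemma 3,

$$\lambda(a)\int a_0(x)\,\sigma_b^2(x)\,dx=\lambda(a')\int a'_0(x)\,\sigma_b^2(x)\,dx .$$

In particular, $0<\lambda(a')<\infty$. Put $\delta=\lambda(a)a_0-\lambda(a')a'_0$. By (U), $\int\delta\,\sigma_b^2\,dx=0$ for every kernel $b_0$.

Since $a_0$ and $a'_0$ are distinct probability densities, $\delta\not\equiv0$. So $\delta$ has one strict sign on some closed set $K$ of positive measure. Take

$$b_0(y\mid x)\propto\exp\big(t\,y\,\mathrm{dist}(x,K)\big)$$

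and let $t\to\infty$. The variance $\sigma_b^2(x)$ is bounded, equals a fixed positive constant on $K$, and tends to zero off $K$. Hence $\int_K\delta\,dx=0$, a contradiction. ■
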